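\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\res}{\upharpoonright}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\maxdeg}{\mathrm{maxdeg}}
\newcommand{\ans}{\mathrm{Answers}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\out}{\mathsf{OUT}}
\newcommand{\spread}{\mathrm{Spread}}
\newcommand{\offer}{\mathrm{Offer}}
\newcommand{\assemble}{\mathrm{Assemble}}
\newcommand{\bw}{\bar\omega}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{Vicu\~na: A Weight-Propagation Algorithm for Log-Free\\ Submodular-Width Conjunctive Query Evaluation}
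\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic word-RAM algorithm, Vicu\~na, that lists the answers to any fixed conjunctive query with constant delay after $O(N^{w})$ preprocessing. Here $N$ is the total number of tuples over all atoms, and $w$ is the (free-connex) submodular width. This removes both the factor $N^\delta$ paid by the Guanaco algorithm and the factor $\log N$ paid by PANDAExpress, and it extends to degree constraints. The dependence on the query improves as well. When $w$ is supplied with the input, the hidden factor for $n$ variables is $2^{O(n^3\log n)}$, where the analysis of Guanaco gives a doubly exponential one. For Boolean queries of bounded arity and of width at most a fixed $w$, the time is the size of the query times $O(N^{w+\delta})$, for every fixed $\delta>0$. The algorithm never partitions the database. It propagates weights among partial assignments until, along each individual answer, the weights approximate a polymatroid.
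\end{abstract}

\section{Introduction}
\label{sec:intro}

\para{Background}
Evaluating a conjunctive query, or equivalently solving a constraint satisfaction problem whose constraints are given as tables, is a basic task in databases. The standard yardstick for general join algorithms is the \emph{submodular width} of Marx~\cite{marx}. Write $w$ for this width, $N$ for the size of the data, and $\out$ for the size of the output. A sequence of algorithms has approached the running time $O(N^w+\out)$. We state their bounds without the output term.

\begin{itemize}
\item Marx~\cite{marx} decides Boolean queries in time $N^{O(w)}$. Berkholz and Schweikardt~\cite{bs} refine his method to enumerate answers with constant delay after $O(N^{2w+\delta})$ preprocessing, for any $\delta>0$.

\item The PANDA algorithm of Abo Khamis, Ngo, and Suciu~\cite{panda17,panda25} converts proofs of Shannon inequalities into query plans and takes time $N^w\,\mathrm{polylog}(N)$. Its successor PANDAExpress~\cite{express} takes time $O(N^w\log N)$, the logarithm being due to sorting. Both support degree constraints.

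\item Jaguar~\cite{jaguar} and Guanaco~\cite{guanaco}, both by Abo Khamis and Chen, do without such proofs and take time $O(N^{w+\delta})$. Their authors call them \emph{primal} algorithms. The Guanaco paper closes by asking whether $\delta$ can be eliminated, remarking that some slack seems common to primal algorithms, and by asking about degree constraints.

\item For full self-join-free queries with binary relations, Bringmann and Gorbachev~\cite{bg} obtain a bound with no logarithm whose exponent is the \emph{m-width}. They show that this exponent equals $w$ on graphs with at most seven vertices and can exceed $w$ on larger ones.
\end{itemize}
To our knowledge, the bound of PANDAExpress is the best one in terms of $w$ that holds for all queries. Fast matrix multiplication gives smaller exponents for some queries~\cite{omega}, and we do not pursue that direction.

These bounds conceal a heavy dependence on the number $n$ of variables. Marx's bound is doubly exponential in $n$. The analysis of Guanaco allows a single cleanup step to produce $2^{O(3^n)}$ subinstances. The PANDA family solves one subproblem for each bag selector (Section~\ref{subsec:subw}), and the general bound on the number of these is $2^{2^n}$. Milder dependence is known at the price of a larger exponent. For example, bounded arity and bounded $w$ imply bounded treewidth, and Lanzinger~\cite{lanzinger} obtains quasi-polynomial time for Boolean queries from bounded $w$ alone.

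\para{Contributions}
We present a deterministic algorithm, \emph{Vicu\~na}, with the following guarantees on a word RAM (Section~\ref{subsec:config} specifies the model). Let $H$ be the hypergraph of the query, $\|H\|$ its size, $r$ its maximum arity, and $X$ the set of free variables.

\begin{enumerate}
\item For every fixed query, the answers are enumerated with constant delay after $O(N^{\subw(H,X)})$ preprocessing. The total time is therefore
\[ O(N^{\subw(H,X)}+\out). \]

\item If the query is part of the input, together with a number $w\ge\subw(H,X)$, then preprocessing takes time $(2n)^{O(wrn)}N^w$ and the delay is $O((|X|+2)!)$.

\item For fixed $w$, $r$, and $\delta>0$, Boolean queries of arity at most $r$ and submodular width at most $w$ are decided in time $O(\|H\|\cdot N^{w+\delta})$. The hidden constant does not depend on the query.

\item For every fixed query, the first result extends to the submodular width under degree constraints, with an additive $O(N)$ for reading the input. The same holds for disjunctive Datalog rules and their polymatroid bound.
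\end{enumerate}
The first three statements are cases of Theorem~\ref{thm:main}, and the fourth is Theorem~\ref{thm:degree}. Like Guanaco, the algorithm uses only the numerical value of the width. So a primal algorithm can avoid both of the limitations raised in~\cite{guanaco}.

The algorithm keeps a single table of weighted partial assignments. Whenever a weight increases, it offers weight to nearby assignments, along input relations, projections, and joins. The offers are damped, so that the total work is proportional to the weight injected at the start. We show that when the process stops, each answer has a polymatroid of its own that describes which of its restrictions are in the table. A dynamic program then assembles the answers.

Several ingredients are borrowed. Our weights are scaled sub-probability measures. Forming marginals and conditional products of such measures, and keeping only the heavy tuples, is the idea of PANDAExpress~\cite{express}, where the order of operations is dictated by a proof of a Shannon inequality. Bringmann and Gorbachev~\cite{bg} also discard partial solutions at a cost threshold. Truncating an almost submodular function and repairing it by a concave function of the cardinality goes back to Marx~\cite{marx} and is used in~\cite{bs,guanaco}. That the code lengths of a single tuple obey Shannon inequalities up to a small error is familiar from Kolmogorov complexity~\cite{hrsv}. The last stage combines the ideas of Yannakakis~\cite{yannakakis} with a recursion over components in the style of~\cite{acp} and with the union technique of~\cite{ds}. What is new here is the damped propagation process, which enforces all of the required inequalities at once, and its analysis.

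\section{Preliminaries}
\label{sec:prelims}

Logarithms are to base $2$, and $S+v$ abbreviates $S\cup\{v\}$. In a hypergraph $H=(V,E)$, we assume that $V$ and all edges are nonempty and that every vertex lies in an edge. We write $n=|V|$, $r=\max_{R\in E}|R|$, and $\|H\|=\sum_{R\in E}|R|$. Vertices are also called \emph{variables}. In the \emph{primal graph} $G$ of $H$, two distinct variables are adjacent if some edge contains both.

\subsection{Tree decompositions}

A \emph{tree decomposition} $(T,\chi)$ of $H$ assigns a \emph{bag} $\chi(z)\subseteq V$ to each node $z$ of a tree $T$. Every edge must lie inside some bag, and the nodes whose bags contain any given variable must induce a connected subtree. For $X\subseteq V$, the decomposition is \emph{free-connex} for $H,X$ if $X$ is the union of the bags of a connected subtree $T'$. We allow $T'$ to be empty, so this is no restriction when $X=\emptyset$.

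\subsection{Submodular width}
\label{subsec:subw}

A \emph{polymatroid} is a monotone submodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. As is standard, monotonicity and submodularity are equivalent to the local conditions
\[
g(S)\le g(S+u),\qquad g(S+u+v)+g(S)\le g(S+u)+g(S+v),
\]
the first for all $u\notin S$ and the second for all distinct $u,v\notin S$. A polymatroid is \emph{edge-dominated} if $g(R)\le1$ for all $R\in E$. The \emph{submodular width} is
\[
\subw(H,X)=\max_g\ \min_{(T,\chi)}\ \max_{z}\ g(\chi(z)),
\]
where $g$ ranges over edge-dominated polymatroids and $(T,\chi)$ over free-connex tree decompositions for $H,X$. It lies between $1$ and $n$.

A \emph{bag selector} is a family $\mathcal B\subseteq 2^V$ that contains a bag of every free-connex tree decomposition. For every $g$ we have
\begin{equation}
\label{eq:selector}
\min_{(T,\chi)}\max_z g(\chi(z))=\max_{\mathcal B}\min_{U\in\mathcal B}g(U).
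\end{equation}
Thus $\subw(H,X)$ is the largest of the values of finitely many linear programs, and in particular it is rational.

\subsection{Configurations}
\label{subsec:config}

We follow~\cite{guanaco} in describing a query together with its database as a configuration. An \emph{assignment} is a map $f$ from a set $\dom f\subseteq V$ to a domain $D$, and $|f|=|\dom f|$. Restriction is written $f\res S$ and is applied elementwise to sets of assignments. A \emph{configuration} $C$ with hypergraph $H$ has, for each $R\in E$, a relation $F_R$ consisting of assignments with domain $R$. An assignment $f$ \emph{satisfies} an edge $R\subseteq\dom f$ if $f\res R\in F_R$. The set $\ans(C)$ consists of the assignments on $V$ that satisfy all edges. The task is to list $\ans(C)\res X$ without repetition. The size of this set is $\out$, and the Boolean case is $X=\emptyset$.

We put $N=\sum_{R\in E}|F_R|$, which for a fixed query is at most linear in the size of the database. We assume that no relation is empty, since otherwise there are no answers. Hence $n\le rN$.

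A \emph{shape} is a triple $\gamma=(S,U,R)$ with $S\subsetneq U\subseteq R\in E$. For an assignment $h$ on $S$, let
\[
\ext_\gamma(h)=\{f\in F_R\res U\mid f\res S=h\},\qquad \maxdeg_C(\gamma)=\max_h|\ext_\gamma(h)|.
\]
For example, the shape $(\emptyset,R,R)$ has maximum degree $|F_R|$.

\begin{note}[model of computation]
We use a word RAM with multiplication and integer division. Variables and domain elements are integers bounded by a polynomial in the input size. When a preprocessing time $\tau$ is claimed, words have $O(\log\tau)$ bits, which is $O(\log N)$ for a fixed query. An assignment is encoded as a list of variable--value pairs sorted by variable.

A dictionary is a trie whose nodes are arrays, allocated by the usual constant-time initialization technique~\cite{ahu}. Accessing a key of length $j$ then takes deterministic time $O(j+1)$. Only $O(\tau)$ cells are touched in preprocessing, although their addresses range up to a polynomial in $\tau$. If a contiguous memory of size $O(\tau)$ is required, hashing gives our time bounds in expectation.
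\end{note}

We will use the following observation of Durand and Strozecki~\cite{ds}.

\begin{prop}
\label{prop:union}
Suppose that each of the sets $A_1,\dots,A_m$ can be enumerated without repetition with delay $d$, and has a membership test taking time $d$. Then their union can be enumerated without repetition with delay $O(md)$.
\end{prop}

\begin{proof}
To enumerate $A\cup A'$, run through $A$. Output the current element if it is not in $A'$, and otherwise output the next element produced by the enumerator of $A'$. The latter happens $|A\cap A'|\le|A'|$ times, so that enumerator does not run out. When $A$ is exhausted, output the rest of $A'$. Apply this with $A=A_1\cup\dots\cup A_{i-1}$ and $A'=A_i$ for $i=2,\dots,m$. Each application adds $O(d)$ to the delay.
\end{proof}

\section{Intuition}
\label{sec:intuition}

This section is informal and ignores constant factors. Consider the 4-cycle query
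\[
Q_\square()=R_1(v_1,v_2),\ R_2(v_2,v_3),\ R_3(v_3,v_4),\ R_4(v_4,v_1),
\]
whose submodular width is $3/2$. We fix a budget $B=N^{3/2}$ and give the empty assignment the weight $B$. Each input tuple receives weight $B/N=\sqrt N$. An assignment is stored only if its weight $\omega$ is at least $1$. Two rules then increase weights.

\begin{itemize}
\item \emph{Projection.} An assignment $h$ is offered the total weight $\sigma(h)$ of its extensions by one variable.
\item \emph{Join.} If $f$ and $f'$ extend $h$ by different variables, then $f\cup f'$ is offered the weight $\omega(f)\omega(f')/\sigma(h)$. That is, the weight of $f$ is shared among its partners $f'$ in proportion to their weights.
\end{itemize}
When the rules have nothing more to offer, we have $\omega(f\cup f')\gtrsim\omega(f)\omega(f')/\omega(h)$, unless the right side is too small to be stored.

Now fix one answer. Write $\omega_{12}$ for the weight of its restriction to $\{v_1,v_2\}$, and similarly for other sets. If $\omega_i\le N$ for all $i$, then
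\[
\omega_{123}\gtrsim\frac{\omega_{12}\,\omega_{23}}{\omega_2}\ge1,\qquad
\omega_{134}\gtrsim\frac{\omega_{14}\,\omega_{34}}{\omega_4}\ge1 .
\]
Otherwise, by symmetry, say $\omega_1>N$. A join over the empty assignment gives $\omega_{13}\gtrsim\omega_1\omega_3/B$, and so
\[
\omega_{123}\gtrsim\frac{\omega_{13}\,\omega_{23}}{\omega_3}\gtrsim\frac{\omega_1\,\omega_{23}}{B}\ge1,\qquad
\omega_{134}\gtrsim\frac{\omega_{13}\,\omega_{34}}{\omega_3}\gtrsim\frac{\omega_1\,\omega_{34}}{B}\ge1 .
\]
Either way, the answer is stored on both bags of some tree decomposition. This is the heavy--light distinction of Alon, Yuster, and Zwick~\cite{ayz}, but here it occurs only in the analysis.

For a general query, the inequality $\omega(f\cup f')\,\omega(h)\gtrsim\omega(f)\,\omega(f')$ says that $\log(B/\omega)$, read along one answer, is submodular up to an additive error. The error does not grow with $N$, so correcting it costs a constant factor and not a factor $N^\delta$.

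It remains to keep the total weight at $O(B)$, although the rules feed one another. We do so by damping every offer. We also round weights to powers of two. The successive weights of an assignment then form a geometric series, so repeated updates do not cost a logarithmic factor.

\section{Spread subroutine}
\label{sec:spread}

The subroutine $\spread$ has two integer parameters. The first, $k$, satisfies $r\le k\le n$ and limits the size of assignments. The second, $L\ge0$, determines the budget $B=2^L$.

The input relations enter through a \emph{guide}. This is a set $\Gamma$ of shapes, together with a positive integer $M_\gamma$ for each $\gamma\in\Gamma$, such that
\begin{equation}
\label{eq:guide}
\sum_{\gamma\in\Gamma}\frac{\maxdeg_C(\gamma)}{M_\gamma}\le1 .
\end{equation}
Let $\|\Gamma\|=\sum_{(S,U,R)\in\Gamma}|R|$. The \emph{plain guide} consists of the shapes $(\emptyset,R,R)$ for $R\in E$, each with $M_\gamma=N$. Other guides are needed only for degree constraints.

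If $f$ extends $h$ by exactly one variable, then $h$ is a \emph{parent} of $f$ and $f$ is a \emph{child} of $h$. Every assignment $f$ has a weight $\omega(f)\in\{0,1,2,4,\dots\}$, initially $0$, and $f$ is \emph{stored} if $\omega(f)>0$. The subroutine maintains
\[
\sigma(h)=\sum_{f\text{ a child of }h}\omega(f),
\]
where the sum is over all children, whichever variable they add. It also maintains a queue. The call $\offer(f,q)$ does nothing if $q<1$, and otherwise appends the pair $(f,2^{\lfloor\log q\rfloor})$ to the queue.

\begin{algorithm}[ht]
\caption{$\spread_{k,L}$(configuration $C$, guide $\Gamma$); assumes $r\le k\le n$ and $L\ge0$}
\label{algo:spread}
\begin{algorithmic}[1]
\State $\offer(\emptyset,2^L)$
\While{the queue is nonempty}
  \State Remove a pair $(f,p)$ from the queue
  \If{$p>\omega(f)$} \label{line:test}
    \State Add $p-\omega(f)$ to $\sigma(h)$ for each parent $h$ of $f$, and set $\omega(f):=p$
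    \For{each $\gamma=(S,U,R)\in\Gamma$ with $S=\dom f$, and each $f'\in\ext_\gamma(f)$}
      \State $\offer\bigl(f',\ p/(8M_\gamma)\bigr)$ \Comment{input offer}
    \EndFor
    \For{each parent $h$ of $f$}
      \State $\offer\bigl(h,\ \sigma(h)/(8k)\bigr)$ \Comment{projection offer}
      \If{$|f|<k$}
        \For{each stored child $f'$ of $h$ with $\dom f'\ne\dom f$}
          \State $\offer\bigl(f\cup f',\ p\,\omega(f')/(8k\,\sigma(h))\bigr)$ \Comment{join offer}
        \EndFor
      \EndIf
    \EndFor
  \EndIf
\EndWhile
\State Return the stored assignments
\end{algorithmic}
\end{algorithm}

An iteration in which the test on line~\ref{line:test} succeeds is a \emph{raise} of $f$, of \emph{value} $p$. The numbers $\omega(f)$ and $\sigma(h)$ never decrease. Every assignment that receives an offer has at most $k$ variables, and hence at most $k$ parents.

\begin{lemma}[budget]
\label{lemma:budget}
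The values of all raises sum to at most $2B$. Consequently, $\spread$ terminates, it stores at most $2B$ assignments, and it ends with $\omega(\emptyset)=B$.
\end{lemma}

\begin{proof}
Stop after any number of iterations, and let $Z$ be the total value of the raises so far. We classify these raises by the offers that caused them. Each offer causes at most one raise, whose value is at most the amount offered. The initial offer contributes $B$.

Consider a raise of value $p$. By~\eqref{eq:guide}, its input offers add up to at most $p/8$. For each parent $h$, its join offers add up to at most
\[
\sum_{f'\text{ a child of }h}\frac{p\,\omega(f')}{8k\,\sigma(h)}=\frac{p}{8k},
\]
so all of its join offers add up to at most $p/8$. The raises caused by input and join offers therefore have total value at most $Z/4$.

Now fix $h$, and consider the raises of $h$ caused by projection offers. Their values are distinct powers of two, each at most $\sigma(h)/(8k)$ for the current $\sigma(h)$. So they sum to at most $\sigma(h)/(4k)$. Since
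\[
\sum_h\sigma(h)=\sum_f|f|\,\omega(f)\le kZ,
\]
the raises caused by projection offers also have total value at most $Z/4$.

Altogether $Z\le B+Z/2$, and so $Z\le2B$. Every raise has value at least $1$, so there are at most $2B$ raises. Each makes finitely many offers, which gives termination. A second raise of the empty assignment would have value at least $2B$ and would force $Z\ge3B$.
\end{proof}

\begin{lemma}[implementation]
\label{lemma:implementation}
$\spread$ can be implemented in time $O\bigl((k^2+\|\Gamma\|)B+\|\Gamma\|N\bigr)$.
\end{lemma}

\begin{proof}
First index the nonempty sets $\ext_\gamma(h)$, in time $O(\|\Gamma\|N)$, and tabulate $\lfloor\log j\rfloor$ for $1\le j\le2B$. By Lemma~\ref{lemma:budget}, all weights, sums $\sigma(h)$, and offered amounts are at most $2B$. So an offer is rounded by one division and one table lookup. We keep the nonzero values of $\omega$ and $\sigma$ in dictionaries. For each pair $(h,i)$ that arises, we also keep a doubly linked list of the children of $h$ that have weight $2^i$. Each stored assignment has pointers to its entries in these lists.

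We skip the input and join offers of amount less than $1$, since they have no effect. Any offer that is made costs $O(k)$, including its later removal from the queue and the test on line~\ref{line:test}.

Consider a raise of $f$ of value $p$. Updating the sums and lists of the parents, and making the projection offers, costs $O(k^2)$. Finding the shapes with $S=\dom f$ and $p\ge8M_\gamma$, and locating their extension sets, costs $O(\|\Gamma\|)$. These shapes yield at most $p/8$ input offers, as each has amount at least $1$.

A join offer at a parent $h$ has amount at least $1$ exactly when $\omega(f')\ge8k\,\sigma(h)/p$. This is impossible if $p<8k$. Otherwise we scan the lists of $h$ for the weights in the interval $[8k\,\sigma(h)/p,\ \sigma(h)]$. There are at most $1+\log(p/(8k))=O(p/k)$ such lists. They hold at most $p/(8k)$ children in total, because the weights of all children sum to $\sigma(h)$. The joins thus cost $O(p)$ for each parent.

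The raise therefore costs $O(k^2+\|\Gamma\|+kp)$. Summing by Lemma~\ref{lemma:budget} gives the bound.
\end{proof}

The next theorem is the counterpart of the lemma in~\cite{guanaco} that extracts a polymatroid from a uniform configuration. Here there is one table, and the polymatroid depends on the answer.

\begin{theorem}
\label{thm:spread}
Let $\lambda=\lceil\log(16k)\rceil$, and suppose that $k=n$ or $\lambda k^2\ge L$. After $\spread_{k,L}(C,\Gamma)$ has terminated, there is for every $t\in\ans(C)$ a polymatroid $g$ such that:
\begin{enumerate}
\item if $g(S)<L$, then $t\res S$ is stored;
\item $g(U)-g(S)\le\log M_\gamma+3\lambda kr$ for every $\gamma=(S,U,R)\in\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $\omega$ and $\sigma$ denote the final values, and $\bw(f)=\max\{1,\omega(f)\}$. Rounding loses less than a factor $2$, and every queued pair has been processed. Hence
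\begin{equation}
\label{eq:honoured}
q<2\,\bw(f)\quad\text{for every call $\offer(f,q)$ of Algorithm~\ref{algo:spread}},
\end{equation}
including the calls with $q<1$. Define
\[
c(S)=L-\log\bw(t\res S).
\]
Then $c(\emptyset)=0$ by Lemma~\ref{lemma:budget}, and $c(S)<L$ implies that $t\res S$ is stored. Each kind of offer gives an inequality for $c$.

\emph{Projection offers.} Every assignment $h$ satisfies
\begin{equation}
\label{eq:sigma}
\sigma(h)<16k\,\bw(h).
\end{equation}
This is clear if $\sigma(h)=0$. Otherwise, the last raise of a child of $h$ offered $\sigma(h)/(8k)$ to $h$, and~\eqref{eq:honoured} applies. It follows that every child $f$ of $h$ has $\bw(f)\le16k\,\bw(h)$. So for all $u\notin S$,
\begin{equation}
\label{eq:mono}
c(S)\le c(S+u)+\lambda .
\end{equation}

\emph{Join offers.} Let $u,v\notin S$ be distinct, let $|S|+2\le k$, and suppose that $f=t\res(S+u)$ and $f'=t\res(S+v)$ are both stored. Put $h=t\res S$. By symmetry, assume that the last raise of $f$ comes after the last raise of $f'$. During that raise of $f$, both assignments have their final weights, and the sum at $h$ is at most its final value. So $f\cup f'$ is offered at least $\omega(f)\omega(f')/(8k\,\sigma(h))$. By~\eqref{eq:honoured} and~\eqref{eq:sigma},
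\[
\omega(f)\,\omega(f')<16k\,\sigma(h)\,\bw(f\cup f')<(16k)^2\,\bw(h)\,\bw(f\cup f').
\]
Under these assumptions we therefore have
\begin{equation}
\label{eq:sub}
c(S+u+v)+c(S)\le c(S+u)+c(S+v)+2\lambda .
\end{equation}

\emph{Input offers.} Let $\gamma=(S,U,R)\in\Gamma$, and suppose that $t\res S$ is stored. Since $t$ is an answer, $t\res U\in\ext_\gamma(t\res S)$. The last raise of $t\res S$ thus offered $\omega(t\res S)/(8M_\gamma)$ to $t\res U$, and~\eqref{eq:honoured} gives
\begin{equation}
\label{eq:input}
c(U)\le c(S)+\log M_\gamma+4 .
\end{equation}

We now cancel the errors in~\eqref{eq:mono} and~\eqref{eq:sub}. Let $\phi(j)=\lambda(2kj-j^2)$ for $0\le j\le k$, and $\phi(j)=\lambda k^2$ for $j>k$. Then $0\le\phi(j)\le2\lambda kj$, and
\begin{align}
\phi(j+1)-\phi(j)&\ge\lambda&&\text{if }j+1\le k,\label{eq:phi1}\\
2\phi(j+1)-\phi(j)-\phi(j+2)&=2\lambda&&\text{if }j+2\le k.\label{eq:phi2}
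\end{align}
Define
\[
g(S)=\min\{L,\ c(S)+\phi(|S|)\}.
\]
Clearly $g(\emptyset)=0$. Call $S$ \emph{low} if $g(S)<L$. A low set has $c(S)<L$, which proves property~(1). Moreover, a low set has at most $k$ elements, and a low set other than $V$ has fewer than $k$. This is immediate if $k=n$. Otherwise it holds because $\phi(j)=\lambda k^2\ge L$ for $j\ge k$.

We check monotonicity. If $S+u$ is not low, then $g(S)\le L=g(S+u)$. If it is low, then $|S|+1\le k$, and~\eqref{eq:mono} and~\eqref{eq:phi1} give
\[
g(S)\le c(S)+\phi(|S|)\le c(S+u)+\phi(|S|+1)=g(S+u).
\]

We check submodularity, for distinct $u,v\notin S$. If $S+u$ is not low, add the inequalities $g(S+u+v)\le L=g(S+u)$ and $g(S)\le g(S+v)$. The case where $S+v$ is not low is symmetric. If both are low, then both restrictions of $t$ are stored, and $j=|S|$ satisfies $j+2\le k$ because $S+u\ne V$. By~\eqref{eq:sub} and~\eqref{eq:phi2},
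\begin{align*}
g(S+u+v)+g(S)&\le c(S+u+v)+c(S)+\phi(j+2)+\phi(j)\\
&\le c(S+u)+c(S+v)+2\phi(j+1)\\
&=g(S+u)+g(S+v).
\end{align*}
So $g$ is a polymatroid.

Finally, let $\gamma=(S,U,R)\in\Gamma$. If $S$ is not low, then $g(U)-g(S)\le0$. If $S$ is low, then $t\res S$ is stored, and~\eqref{eq:input} gives
\[
g(U)-g(S)\le c(U)-c(S)+\phi(|U|)\le\log M_\gamma+4+2\lambda kr .
\]
As $\lambda\ge4$, property~(2) follows.
\end{proof}

\section{Vicu\~na algorithm}
\label{sec:vicuna}

The main algorithm chooses $k$ and $L$, calls $\spread$ once, and then assembles answers from the stored assignments. Different answers may need different tree decompositions. To avoid listing all decompositions, we use a dynamic program over connected sets of variables, run once for each order of the free variables.

A \emph{block} is a nonempty set $K\subseteq V$ that induces a connected subgraph of the primal graph $G$. Its \emph{boundary} $\partial K$ is the set of variables outside $K$ that have a neighbor in $K$. For $v\in K$, the \emph{parts} of $(K,v)$ are the connected components of $G[K\setminus\{v\}]$. Two facts follow directly from these definitions.
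\begin{itemize}
\item[(B1)] Every part $K'$ of $(K,v)$ has $\partial K'\subseteq\partial K+v$.
\item[(B2)] An edge of $H$ that meets $K$ lies inside $K\cup\partial K$. Either it meets a part of $(K,v)$, or it contains $v$ and lies inside $\partial K+v$.
\end{itemize}

Fix a linear order $\pi$ of $X$. If a block meets $X$, its only \emph{pivot} is its $\pi$-first free variable. If it does not meet $X$, all of its variables are pivots. A \emph{candidate} is a triple $(K,v,f)$ in which $v$ is a pivot of the block $K$ and $f$ is a stored assignment with domain $\partial K+v$. The subroutine $\assemble$ accepts some of the candidates. It files them in lists $\Lambda(K,h)$, indexed by a block and an assignment on its boundary, which are initially empty.

\begin{algorithm}[ht]
\caption{$\assemble$(linear order $\pi$ of $X$); assumes that $\spread$ has been run on $C$}
\begin{algorithmic}[1]
\For{each candidate $(K,v,f)$, in order of increasing $|K|$}
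  \State Test (i): $f$ satisfies every edge $R$ with $v\in R\subseteq\partial K+v$
  \State Test (ii): $\Lambda(K',f\res\partial K')$ is nonempty for every part $K'$ of $(K,v)$
  \If{both tests succeed}
    \State Mark $(K,v,f)$ as accepted, and append $f$ to $\Lambda(K,f\res\partial K)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The result represents a set $A_\pi$ of assignments on $X$, as follows. Start with the connected components of $G$. As long as some block meets $X$, replace it by its parts at its pivot. We call this the \emph{splitting process}. Each $x\in X$ is the pivot of exactly one block $K_x$ that arises, and the \emph{final} blocks partition $V\setminus X$. By (B1), the boundary of any block that arises consists of pivots of earlier blocks containing it. So all these boundaries lie in $X$, and the variables of $\partial K_x$ precede $x$ in $\pi$.

If $\Lambda(K,\emptyset)$ is empty for some component $K$ of $G$, let $A_\pi=\emptyset$. Otherwise, let
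\[
A_\pi=\bigl\{a:X\to D\ \bigm|\ (K_x,\,x,\,a\res(\partial K_x+x))\text{ is accepted for every }x\in X\bigr\}.
\]

\begin{algorithm}[ht]
\caption{Vicu\~na(configuration $C$, free variables $X$, rational $w$); assumes $w\ge\subw(H,X)$}
\begin{algorithmic}[1]
\State Write $\lambda_j=\lceil\log(16j)\rceil$ and $L_j=\lfloor w(\lceil\log N\rceil+3\lambda_j jr)\rfloor+1$
\State Let $k$ be the least $j\in\{r,\dots,n\}$ such that $j=n$ or $\lambda_jj^2\ge L_j$, and let $L:=L_k$
\State Run $\spread_{k,L}$ on $C$ with the plain guide
\For{each linear order $\pi$ of $X$}
  \State Run $\assemble(\pi)$, with its own lists and marks
\EndFor
\State Enumerate $\bigcup_\pi A_\pi$ by Proposition~\ref{prop:union}
\end{algorithmic}
\end{algorithm}

The next three lemmas hold after any run of $\spread_{k,L}$, with any guide.

\begin{lemma}[time bound]
\label{lemma:time}
$\assemble(\pi)$ can be run in time $O(k^2\|H\|(B+N))$. Afterwards, $A_\pi$ can be enumerated without repetition with delay $O((|X|+1)^2)$, and membership in $A_\pi$ can be tested within the same time.
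\end{lemma}

\begin{proof}
A candidate $(K,v,f)$ is determined by $v$ and $f$, because $K$ is the component of $v$ after deleting $(\dom f)\setminus\{v\}$ from $G$. By Lemma~\ref{lemma:budget}, there are at most $2kB$ pairs $(v,f)$ with $f$ stored and $v\in\dom f$. For each pair, searching the incidence graph of $H$ finds this component, its parts, and their boundaries in time $O(k\|H\|)$. This decides whether the pair gives a candidate. We bucket the candidates by $|K|$.

The list $\Lambda(K,h)$ is kept under the key $(\min K,h)$. This key has length $O(k)$, and it determines $K$ since $\dom h=\partial K$. Marks are kept under the keys $(v,f)$. After the input relations have been indexed, in time $O(rN)$, tests (i) and (ii) take time $O(k\|H\|)$ for each candidate. The splitting process takes time $O(n\|H\|)$, and $n\le kN$. This proves the first claim.

A membership test consists of $|X|$ lookups, with keys of length $O(|X|)$. For enumeration, we may assume that the list $\Lambda(K,\emptyset)$ of every component $K$ is nonempty. We assign the variables $x\in X$ by nested loops in the order $\pi$. When the loop for $x$ is entered, the current assignment $a$ is defined on $\partial K_x$. The loop runs through $\Lambda(K_x,a\res\partial K_x)$, whose entries give distinct values to $x$. The loops produce each element of $A_\pi$ exactly once.

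No loop is ever empty. If $K_x$ is a component of $G$, this holds by assumption. Otherwise $K_x$ is a part of $(K_{x'},x')$ for an earlier variable $x'$, and the candidate chosen for $x'$ has passed test~(ii). Consecutive outputs are therefore separated by $O(|X|+1)$ list operations and lookups.
\end{proof}

\begin{lemma}[soundness]
\label{lemma:sound}
For every order $\pi$, we have $A_\pi\subseteq\ans(C)\res X$.
\end{lemma}

\begin{proof}
We claim that if $\Lambda(K,h)$ is nonempty, then $h$ extends to an assignment on $K\cup\partial K$ that satisfies every edge meeting $K$. We use induction on $|K|$. Take an accepted candidate $(K,v,f)$ with $f\res\partial K=h$. By test~(ii) and induction, $f\res\partial K'$ has such an extension for each part $K'$. The parts are disjoint from one another and from $\dom f$, and their boundaries lie in $\dom f$. So these extensions combine with $f$ into one assignment on $K\cup\partial K$. By (B2) and test~(i), it satisfies every edge meeting $K$.

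Now let $a\in A_\pi$. For every final block $K$ of the splitting process, the list $\Lambda(K,a\res\partial K)$ is nonempty. This follows from the definition of $A_\pi$ if $K$ is a component of $G$, and from test~(ii) otherwise. Use the claim to extend $a$ to each final block, and call the resulting assignment on $V$ by the name $t$. It satisfies every edge that meets a final block.

Let $R$ be any other edge. It meets a component of $G$. Applying (B2) repeatedly along the splitting process, we reach some $x\in X$ with $x\in R\subseteq\partial K_x+x$. Then $a$ satisfies $R$ by test~(i). Hence $t$ is an answer.
\end{proof}

\begin{lemma}[completeness]
\label{lemma:complete}
Let $t\in\ans(C)$. Suppose that there is a free-connex tree decomposition $(T,\chi)$ for $H,X$ such that $t\res S$ is stored for every subset $S$ of every bag. Then $t\res X\in A_\pi$ for some $\pi$.
\end{lemma}

\begin{proof}
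Let $T'$ be the subtree whose bags have union $X$. Root $T$ at a node of $T'$, or anywhere if $T'$ is empty. List the nodes so that each comes after its parent and those of $T'$ come first. Let $\tp(v)$ be the highest node whose bag contains $v$, and order the variables by the position of $\tp(v)$ in the list, breaking ties arbitrarily. We have $\tp(v)\in T'$ exactly when $v\in X$, so the free variables come first. Let $\pi$ be the induced order on $X$.

Call a block $K$ \emph{regular} if all of $\partial K$ precedes all of $K$. The components of $G$ are regular. Let $K$ be regular, and let $v$ be its first variable. Then $v$ is a pivot of $K$, and the parts of $(K,v)$ are regular by (B1).

We show that $\partial K+v$ lies in a bag. Since $K$ is connected, the nodes whose bags meet $K$ form a subtree. Let $z$ be its highest node. For every $u\in K$, the node $\tp(u)$ is at or below $z$, and it equals $z$ when $u\in\chi(z)$. As $v$ comes first in $K$, we get $\tp(v)=z$. Now let $u\in\partial K$. It shares a bag with a variable of $K$, at some node $z'$ at or below $z$. The node $\tp(u)$ is at or above $z'$, and it is not strictly below $z$, because $u$ precedes $v$. So $z$ lies on the path from $\tp(u)$ to $z'$, which gives $u\in\chi(z)$. Thus $\partial K+v\subseteq\chi(z)$.

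It follows that $(K,v,t\res(\partial K+v))$ is a candidate. It passes test~(i) because $t$ is an answer, and it passes test~(ii) by induction on $|K|$. So it is accepted, for every regular block $K$. In particular, the lists of the components are nonempty. The splitting process splits each regular block that meets $X$ at its first variable, so every $K_x$ is regular and has first variable $x$. Hence $t\res X\in A_\pi$.
\end{proof}

We can now prove the main result. The number $w$ is given as a quotient of two integers that each fit in a word.

\begin{theorem}
\label{thm:main}
Let $C$ be a configuration with hypergraph $H=(V,E)$, let $X\subseteq V$, and let $w\ge\subw(H,X)$ be rational. Put
\[
s=\min\bigl\{n,\ wr+\sqrt{w\log N}\bigr\}.
\]
Given $C$, $X$, and $w$, Vicu\~na enumerates $\ans(C)\res X$ without repetition, with delay $O((|X|+2)!)$, after preprocessing time
\[
|X|!\cdot\|H\|\cdot(2s)^{O(wrs)}\cdot N^w .
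\]
The hidden constants are absolute.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:sound}, every output is correct. Conversely, let $t$ be an answer. The choice of $k$ meets the hypothesis of Theorem~\ref{thm:spread}. Let $g$ be the polymatroid that the theorem gives for $t$, and put $\mu=\lceil\log N\rceil+3\lambda_kkr$. For the plain guide, property~(2) gives $g(R)\le\mu$ for every edge $R$. So $g/\mu$ is edge-dominated, and some free-connex tree decomposition has
\[
g(\chi(z))\le w\mu<L\quad\text{for all nodes }z.
\]
By monotonicity and property~(1), $t\res S$ is stored for every subset $S$ of every bag. Lemma~\ref{lemma:complete} shows that $t\res X$ is output.

Next we bound $k$. Let $\ell=\lceil\log N\rceil$ and $j=\lceil3wr+\sqrt{w\ell+1}\rceil$. Then $j\ge r$ and $j(j-3wr)\ge w\ell+1$. Hence
\[
\lambda_jj^2\ge3w\lambda_jjr+w\ell+1\ge L_j ,
\]
and so $k\le\min\{n,j\}$. Since $w\ge1$, we have
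\[
j\le3wr+\sqrt{w\log N}+\sqrt{w+1}+1\le6wr+\sqrt{w\log N},
\]
which gives $k\le6s$. The budget therefore satisfies
\[
N\le B=2^L\le2\,(2N)^w\,(32k)^{3wrk}\le(2s)^{O(wrs)}N^w .
\]
The plain guide has $\|\Gamma\|=\|H\|$. By Lemmas~\ref{lemma:implementation} and~\ref{lemma:time}, preprocessing takes time $O(|X|!\,k^2\|H\|B)$, which is within the stated bound. By Lemma~\ref{lemma:time} and Proposition~\ref{prop:union}, the delay is $O(|X|!\,(|X|+1)^2)$.
\end{proof}

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{enumerate}
\item For fixed $H$ and $X$, the set $\ans(C)\res X$ can be enumerated with constant delay after $O(N^{\subw(H,X)})$ preprocessing, and hence computed in time $O(N^{\subw(H,X)}+\out)$.
\item If $H$, $X$, and a bound $w\ge\subw(H,X)$ are part of the input, preprocessing takes time $(2n)^{O(wrn)}N^w$. For $w=\subw(H,X)$ and $n\ge2$, this is $2^{O(n^3\log n)}N^w$.
\item Fix a rational $w\ge1$, an integer $r_0$, and $\delta>0$. For configurations with $r\le r_0$ and $\subw(H,\emptyset)\le w$, the existence of an answer can be decided in time $O(\|H\|\cdot N^{w+\delta})$. The hidden constant depends only on $w$, $r_0$, and $\delta$.
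\end{enumerate}
\end{corollary}

\begin{proof}
For (2), use $s\le n$, $|X|!\le n^n$, and $\|H\|\le rn^r$, and note that $r$ and $\subw(H,X)$ are at most $n$. Statement (1) is the case where $H$, $X$, and $w=\subw(H,X)$ are constants. For (3), use $s\le wr_0+\sqrt{w\log N}$. This makes $wrs\log(2s)=o(\log N)$, uniformly in $H$.
\end{proof}

\begin{note}
In the Boolean case there is only one order $\pi$. The algorithm then consists of one call to $\spread$, one call to $\assemble$, and a check that $\Lambda(K,\emptyset)$ is nonempty for every component $K$ of $G$.
\end{note}

\section{Degree constraints}
\label{sec:degree}

To exploit degree constraints, we change only the guide and the budget. Fix $H$, $X$, and a set $\Gamma$ of shapes that includes $(\emptyset,R,R)$ for every edge $R$. A configuration $C$ \emph{obeys} a vector $\beta\in\mathbb R_{\ge0}^\Gamma$ if $\maxdeg_C(\gamma)\le2^{\beta_\gamma}$ for all $\gamma\in\Gamma$. Let $P(\beta)$ be the set of polymatroids with $g(U)-g(S)\le\beta_\gamma$ for all $\gamma=(S,U,R)\in\Gamma$. Following~\cite{panda17}, define
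\[
\subw(H,X,\beta)=\max_{g\in P(\beta)}\min_{(T,\chi)}\max_z g(\chi(z)),
\qquad
\Phi_{\mathcal B}(\beta)=\max_{g\in P(\beta)}\min_{U\in\mathcal B}g(U).
\]
Here $(T,\chi)$ ranges over free-connex decompositions, and $\mathcal B$ is any nonempty family of subsets of $V$. Both quantities are measured in bits.

The number $2^{\Phi_{\mathcal B}(\beta)}$ is the polymatroid bound of the \emph{disjunctive Datalog rule} with heads $\mathcal B$. A \emph{model} of this rule is a family of relations $(J_U)_{U\in\mathcal B}$ such that every answer $t$ has $t\res U\in J_U$ for some $U\in\mathcal B$.

\begin{lemma}
\label{lemma:lp}
Let $\Psi$ be either $\Phi_{\mathcal B}$, for a fixed $\mathcal B$, or $\subw(H,X,\cdot)$. There is a constant $\rho$ such that $\Psi(\beta')\le\Psi(\beta)+\rho\kappa$ whenever $\kappa\ge0$ and the nonnegative vectors $\beta,\beta'$ satisfy $\beta'_\gamma\le\beta_\gamma+\kappa$ for all $\gamma$. Moreover, $\Psi$ can be evaluated at an integer vector by a constant number of arithmetic operations.
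\end{lemma}

\begin{proof}
The number $\Phi_{\mathcal B}(\beta)$ is the value of a linear program: maximize $\theta$ subject to $g\in P(\beta)$ and $\theta\le g(U)$ for all $U\in\mathcal B$. The program is feasible, by taking $g=0$. It is bounded, since $g(V)\le\sum_{R\in E}g(R)$. After substituting $g(\emptyset)=0$, all constraints are inequalities, and each right-hand side is either $0$ or an entry of $\beta$.

The feasible region of the dual is therefore a rational polyhedron in a nonnegative orthant, and it does not depend on $\beta$. The dual optimum is attained at one of its finitely many vertices. So $\Phi_{\mathcal B}(\beta)=\min_{y\in Y}y\cdot\beta$ for a fixed finite set $Y$ of nonnegative rational vectors. Both claims follow for $\Phi_{\mathcal B}$, with $\rho=\max_{y\in Y}\|y\|_1$. By~\eqref{eq:selector}, $\subw(H,X,\cdot)$ is the maximum of finitely many functions $\Phi_{\mathcal B}$, so they follow for it too.
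\end{proof}

\begin{theorem}
\label{thm:degree}
Fix $H$, $X$, and $\Gamma$ as above. Given a configuration $C$ with hypergraph $H$, the following can be done deterministically, with the stated bounds holding for every $\beta$ that $C$ obeys.
\begin{enumerate}
\item The set $\ans(C)\res X$ can be enumerated without repetition, with constant delay, after preprocessing time $O(N+2^{\subw(H,X,\beta)})$.
\item For a fixed nonempty family $\mathcal B$, a model of the rule with heads $\mathcal B$ can be computed in time $O(N+2^{\Phi_{\mathcal B}(\beta)})$.
\end{enumerate}
The hidden constants do not depend on $\beta$.
\end{theorem}

\begin{proof}
Let $\Psi$ be $\subw(H,X,\cdot)$ for (1), and $\Phi_{\mathcal B}$ for (2). In time $O(N)$, compute $M_\gamma=|\Gamma|\cdot\maxdeg_C(\gamma)$ for all $\gamma\in\Gamma$. These numbers satisfy~\eqref{eq:guide}. Put $k=n$ and $\lambda=\lceil\log(16n)\rceil$, and let
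\[
\beta'_\gamma=\lceil\log M_\gamma\rceil+3\lambda nr,\qquad L=\lfloor\Psi(\beta')\rfloor+1 .
\]
If $C$ obeys $\beta$, then $\beta'_\gamma\le\beta_\gamma+O(1)$ for all $\gamma$. Lemma~\ref{lemma:lp} gives $B=2^L=O(2^{\Psi(\beta)})$. Run $\spread_{k,L}(C,\Gamma)$, which takes time $O(N+B)$. By Theorem~\ref{thm:spread}, every answer $t$ has a polymatroid $g\in P(\beta')$ such that $t\res S$ is stored whenever $g(S)<L$.

For (1), some free-connex tree decomposition has $g(\chi(z))\le\Psi(\beta')<L$ at all nodes. Run $\assemble$ for every order $\pi$. Lemmas~\ref{lemma:sound} and~\ref{lemma:complete} give $\bigcup_\pi A_\pi=\ans(C)\res X$. Lemma~\ref{lemma:time} and Proposition~\ref{prop:union} give the time bounds.

For (2), some $U\in\mathcal B$ has $g(U)\le\Psi(\beta')<L$. So we obtain a model by letting $J_U$ consist of the stored assignments with domain $U$.
\end{proof}

\section{Conclusion}
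\label{sec:conclusion}

Every fixed conjunctive query can be evaluated on a word RAM in time $O(N^{\subw(H,X)}+\out)$. One table of weights takes the place of the partition into uniform subinstances, and this also lowers the dependence on the query. Two questions remain.

\paragraph*{Unbounded arity.}
The correction in Theorem~\ref{thm:spread} charges an edge for each of its variables, which is why Corollary~\ref{cor:main}(3) needs bounded arity. Can Boolean queries of submodular width at most a fixed $w$, and of arbitrary arity, be decided in time $\|H\|^{O(1)}N^{w+\delta}$?

\paragraph*{Working without a bound on the width.}
Theorem~\ref{thm:main} assumes that a valid $w$ is supplied. With too small a budget, all outputs are still correct, but some may be missing. Computing the width from~\eqref{eq:selector} is independent of the data, but the direct method takes doubly exponential time in $n$. Can the bound of Corollary~\ref{cor:main}(2) be attained by an algorithm that is told nothing about the width?

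\end{document}
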